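# Sharp Prior Moment Conditions for Posterior Robustness of Correlation-Intact Sandwich Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian model for multivariate data is posterior robust if entries that diverge are eventually treated as missing. Hamura, Irie and Sugasawa (2025) proved this for their correlation-intact sandwich mixture (CSM), at almost every outlier configuration, under a moment condition on the prior. We determine how far that condition can be weakened. In dimension $p\ge2$, we find the weakest monotone moment condition on the coefficient norm and the extreme eigenvalues of the covariance matrix $\Sigma$ that guarantees robustness for all designs and outlier patterns. The small powers in the known condition become explicit logarithms, but the first moment of $\tau=\lambda_{\min}(\Sigma)^{-1/2}$ cannot be replaced by any weaker moment of $\tau$. This obstruction applies to every model with a bounded density and a normal component whose likelihood does not vanish as the correlation matrix degenerates. Under any weaker moment, some prior with bounded support lets one outlying entry destroy robustness at almost every data set, whatever the sample size. For the CSM with priors of bounded support and $0\le a\le p-2$, the moment of order $1+a$ is the weakest that makes the exceptional configurations null in Hausdorff codimension $a$. Finally, we construct a modified sandwich mixture that is posterior robust under every proper prior, given a fixed number of clean observations with full-rank designs.

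**Key words**: Element-wise contamination; Hausdorff measure; Maximal inequality; Outlier rejection; Prior moments.

## 1 Introduction

Outliers in multivariate data often occupy a few entries of an otherwise useful observation. A heavy-tailed likelihood can discard those entries and keep the rest. Whether the posterior does the same also depends on the prior, because its normalizing constant includes parameter values under which the outliers look ordinary. It is therefore important to know which assumptions on the prior are really needed.

Most available results concern one response. Desgagné (2015) and Gagnon et al. (2020) bound the prior density and require a majority of non-outliers. Hamura et al. (2022) and Gagnon (2025) assume, among other things, inverse moments of the error scale. The closest converse is due to Hamura et al. (2024), who show that a moment condition on the upper tail of the scale is nearly necessary when the outlier density has polynomial tails. For several responses, Arashi and Sadeghkhani (2026) study how many entire response vectors can be rejected under particular shrinkage priors.

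For element-wise outliers, the strongest result we know is Theorem 2 of Hamura et al. (2025), hereafter HIS. It allows any number of outliers and any design. It gives robustness of the CSM at almost every configuration if, for some $\kappa>0$,
$$
\mathbb E\Big[(1+\|\beta\|^{1+\kappa})\Big(1+\sum_{k=1}^p\sigma_k^\kappa\Big)\big\{1+\sqrt{\operatorname{tr}\Sigma^{-1}}\big\}\Big]<\infty. \tag{1}
$$
Here $\beta$ is the coefficient vector, $\sigma_k^2=\Sigma_{kk}$, and $\mathbb E$ denotes prior expectation. HIS examine the necessity of their assumptions on the mixing distribution, but not that of (1). This condition excludes Cauchy and horseshoe priors on $\beta$ and half-Cauchy priors on $\sigma_k$. Its last factor is also unexpected, since it restricts small eigenvalues in a problem about large observations.

We show that the last factor is the essential one. Theorem 1 weakens (1) and bounds the size of the exceptional set under higher moments. Theorem 2 shows that the exponent of the inverse moment cannot be lowered, for the CSM or for a broad class of competing models. Theorem 3 shows that the new condition, including its logarithmic factor, is the weakest monotone moment condition in $\|\beta\|$ and the extreme eigenvalues that works for all designs and patterns. Theorem 4 treats data with enough clean observations. There the CSM needs only an inverse moment, and a modified model needs no moment at all.

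From HIS we borrow the change of variables for the latent scales and the device of inflating the variance to absorb polynomial factors. We replace their risk-difference argument by a maximal inequality. Measuring an exceptional set of rays is a classical theme in potential theory; see Mizuta (1977) for Riesz potentials. Our counterexamples are instances of condensation of singularities.

Section 2 describes the models, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Supplementary Materials.

## 2 Multivariate Models and Sandwich Mixtures

### 2.1 The correlation-intact sandwich mixture

Let $y_1,\dots,y_n\in\mathbb R^p$ be independent given $\theta=(\beta,\Sigma)$, where $\beta\in\mathbb R^q$ and $\Sigma$ is positive definite. With $p\times q$ design matrices $X_i$, the CSM is
$$
y_i\mid t_i\sim \mathrm N_p\big(X_i\beta,\ \operatorname{diag}(t_i)\,\Sigma\,\operatorname{diag}(t_i)\big).
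$$
The latent scales $t_{ik}$ are independent with law $\pi=(1-\phi)\delta_1+\phi\,\pi_{\rm LP}$, where
$$
\pi_{\rm LP}(t)=\frac{\gamma}{2|t|(1+\log|t|)^{1+\gamma}}\,\mathbf 1[|t|>1].
$$
As in the theory of HIS, $\phi\in(0,1)$ and $\gamma>0$ are fixed. We allow $q=0$, which is the graphical model.

We measure the size of a parameter by
$$
b=\max(1,\|\beta\|),\qquad s=\max\{1,\lambda_{\max}(\Sigma)^{1/2}\},\qquad \tau=\lambda_{\min}(\Sigma)^{-1/2},\qquad r=b+s .
$$
Note that $\tau\le\sqrt{\operatorname{tr}\Sigma^{-1}}\le\sqrt p\,\tau$. A prior has *bounded support* if $r$ is bounded on its support. It may still charge nearly singular matrices.

### 2.2 A thresholded sandwich mixture

For $T\ge1$, consider the mixing law
$$
\pi(dt)=\{1-\phi(1+\log T)^{-\gamma}\}\,\delta_1(dt)+\phi\,\pi_{\rm LP}(t)\,\mathbf 1[|t|>T]\,dt. \tag{2}
$$
The CSM has $T=1$. We call the model with $T=1+\tau^2$ the *thresholded CSM*. It has the same tails, but it does not use moderate scales when $\Sigma$ is nearly singular.

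### 2.3 Remarks on other models

Our main lower bound does not use the sandwich form. It applies to independent observations with jointly measurable densities $f_i(y_i\mid\theta)$ satisfying two conditions.

- **(A1)** Each $f_i(\cdot\mid\theta)$ is bounded, and $f_i(y_i\mid\theta)\ge\varepsilon\,\mathrm N_p(y_i\mid X_i\beta,\Sigma)$ for a constant $\varepsilon>0$.
- **(A2)** For every $H>1$, $f_i(y_i\mid\theta)$ is bounded away from zero on the set where $\|\beta\|\le1$ and all $|y_{ik}-(X_i\beta)_k|$ and all $\Sigma_{kk}$ lie in $[1/H,H]$.

The first condition says that the model has a normal component. The second says that the likelihood does not vanish as the correlation matrix degenerates. This is typical of element-wise contamination, since altering entries separately moves an observation off a hyperplane.

The CSM satisfies both conditions (Lemma S1). So does the additive model with covariance $\Sigma+\operatorname{diag}(t_i)^2$, provided the $t_{ik}$ are i.i.d. and equal zero with probability strictly between 0 and 1.

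## 3 Theory of Sharp Moment Conditions

### 3.1 Outliers and the exceptional set

Fix a nonempty set $\mathcal L$ of $\ell$ outlying entries, and let $\mathcal K$ be the set of the other entries. Following HIS, put
$$
y=c+\omega d,\qquad \omega\to\infty,
$$
where $d$ is nonzero exactly on $\mathcal L$. The configuration $(c,d)$ ranges over an open subset of $\mathbb R^D$, with $D=np+\ell$.

Let $\Pi$ be a proper prior, $f(y\mid\theta)$ the likelihood and $p(y)=\int f(y\mid\theta)\,\Pi(d\theta)$. We write $p(\theta\mid y)=f(y\mid\theta)/p(y)$ for the posterior density with respect to $\Pi$, read as zero if $p(y)=\infty$. The same notation applies to $y_{\mathcal K}$, with the outlying entries integrated out.

**Definition 1.** The model is *robust at* $(c,d)$ if $p(y_{\mathcal K})<\infty$ and $p(\theta\mid y)\to p(\theta\mid y_{\mathcal K})$ at every $\theta$. The *exceptional set* $\mathcal E$ consists of all other configurations. The model is *posterior robust* if $\mathcal E$ is Lebesgue null.

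This is the definition of HIS, written so that the prior need not have a Lebesgue density. All our counterexamples do have one. By Scheffé's lemma, robustness at $(c,d)$ implies convergence in total variation. We write $\mathcal H^u$ for $u$-dimensional Hausdorff measure.

### 3.2 Sufficient conditions

For $a\ge0$, define
$$
W_a(\theta)=(\log r)^{(1+\gamma)\ell}\,(1+b\tau)\,(1+r\tau)^a .
$$

**Theorem 1.** *Consider the CSM or the thresholded CSM, with any design and any $\mathcal L$.*

*(a) If $0\le a<D$ and $\mathbb E[W_a]<\infty$, then $\mathcal H^{D-a}(\mathcal E)=0$. In particular, the model is posterior robust if*
$$
\mathbb E\big[(\log r)^{(1+\gamma)\ell}(1+b\tau)\big]<\infty. \tag{3}
$$

*(b) If $\mathbb E[(\log r)^{(1+\gamma)\ell}]<\infty$ and $(c,d)$ is drawn from an absolutely continuous distribution, then the total variation distance between the posteriors given $y$ and given $y_{\mathcal K}$ tends to zero in probability.*

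Condition (1) implies (3), because every power of $\log r$ is at most a constant times $(bs)^\kappa$. Comparing the two parts explains the factor $1+b\tau$. The likelihood can change appreciably when $\omega$ changes by the relative amount $1/(1+b\tau)$, and almost everywhere convergence must control all such windows at once.

### 3.3 On necessity of the inverse moment

The mechanism is visible with $p=2$ and $\beta=0$. Let $\Sigma_m$ have bounded variances and concentrate its normal distribution within distance $\delta_m$ of the line of slope $1/m$. The observation $(\omega,c_{12})$, with $c_{12}>0$, crosses this line at $\omega=mc_{12}$. Its normal likelihood there is $\delta_m^{-1}$ times a factor that is tiny but does not shrink with $\delta_m$. By (A2), the other observations do not penalize a small $\delta_m$. A prior mass much larger than $\delta_m$ is thus enough for $\Sigma_m$ to take over the posterior.

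**Theorem 2.** *Let $p\ge2$ and $0\le a\le p-2$. Let $\Phi:(0,\infty)\to[1,\infty)$ be nondecreasing with*
$$
\liminf_{x\to\infty}\Phi(x)/x^{1+a}=0 .
$$
*Consider any model satisfying (A1) and (A2), any $n$, any design, and the single outlier $\mathcal L=\{(1,1)\}$. There are a prior $\Pi_*$ with a Lebesgue density and a set $\mathcal E_*$ of configurations such that:*

*(i) $\|\beta\|\le1$ and $\Sigma\le I$ under $\Pi_*$, and $\int\Phi(\tau)\,d\Pi_*<\infty$;*

*(ii) $\mathcal H^{D-a}(\mathcal E_*)>0$, and for $a=0$ the set $\mathcal E_*$ contains every $(c,d)$ for which $c$ has no zero entry;*

*(iii) if $\Pi$ dominates a positive multiple of $\Pi_*$, then for each $(c,d)\in\mathcal E_*$ there is a sequence $\omega_m\to\infty$ along which $p(\theta\mid y)\to0$ at every $\theta$.*

*Condition (A2) is not needed when $n=1$.*

Taking $a=0$, no such model can be posterior robust under all priors with $\mathbb E[\tau^{1-\eta}]<\infty$, or even with $\mathbb E[\tau/\log(2+\tau)]<\infty$. By (iii), an arbitrarily small admixture of $\Pi_*$ spoils any prior. The failure is not caused by impropriety: for almost every configuration, the $\omega_m$ can be chosen so that all the posteriors involved are proper. Under the CSM, the posterior of $\lambda_{\min}(\Sigma)$ collapses to zero along this sequence.

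Theorems 1 and 2 also determine how far "almost every" can be improved through inverse moments.

**Corollary 1.** *Consider the CSM with $p\ge2$, let $0\le a\le p-2$, and let $\Phi\ge1$ be nondecreasing. The condition $\mathbb E[\Phi(\tau)]<\infty$ implies $\mathcal H^{D-a}(\mathcal E)=0$ for all priors with bounded support and all $\mathcal L$ if and only if $\liminf_{x\to\infty}\Phi(x)/x^{1+a}>0$. If $p\ge3$, some prior satisfying (1) has an exceptional set of full Hausdorff dimension for one outlier.*

### 3.4 On necessity of the remaining factors

The theorem of HIS is uniform over designs and outlier patterns. Among statements of that kind, (3) cannot be improved.

**Theorem 3.** *Fix $n\ge1$ and $p\ge2$. Let $W(b,s,\tau)\ge1$ be continuous and nondecreasing in each argument.*

*(a) The CSM is posterior robust for every $q$, every design, every $\mathcal L$ and every prior with $\mathbb E[W]<\infty$ if and only if*
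$$
\inf_{b,s\ge1,\ \tau\ge1/s}\ \frac{W(b,s,\tau)}{\{\log(b+s)\}^{(1+\gamma)np}\,(1+b\tau)}>0. \tag{4}
$$

*(b) The conclusion of Theorem 1(b) holds for the CSM in all these cases if and only if (4) holds with the factor $1+b\tau$ deleted.*

In particular, one cannot set $\kappa=0$ in (1). The choice $n=1$, $p=\ell$ shows that the exponent $(1+\gamma)\ell$ in (3) is sharp for every $\ell\ge2$.

### 3.5 Robustness with clean observations

The examples that force moments of $b$ and $s$ in Theorem 3 contain no clean data. A fixed number of clean observations removes these requirements, however many outliers accompany them. Write $\sigma_{\min}=\min_k\sigma_k$ and $\log^+x=\max(0,\log x)$.

**Theorem 4.** *Suppose there are three disjoint groups of $p+q$ outlier-free observations, and that the stacked design matrix of each of the first two groups has rank $q$.*

*(a) The CSM is posterior robust if*
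$$
\mathbb E\Big[\frac{\tau}{\{1+\log^+(1/\sigma_{\min})\}^{1+\gamma}}\Big]<\infty. \tag{5}
$$

*(b) The thresholded CSM is posterior robust under every proper prior.*

Part (a) covers any proper prior on $\beta$, combined with half-Cauchy scales and an independent correlation matrix $R$ with density proportional to $(\det R)^{\eta-1}$, $\eta>1/2$ (Lewandowski et al., 2009). Indeed, $\tau\le p^{(p-1)/2}(\det R)^{-1/2}/\sigma_{\min}$, the variable $(\det R)^{-1/2}$ has finite mean, and $\sigma^{-1}\{1+\log(1/\sigma)\}^{-1-\gamma}$ is integrable on $(0,1)$.

The thresholded CSM satisfies (A1). Part (b) therefore shows that (A2) cannot be removed from Theorem 2 for general $n$.

## 4 Discussion

The inverse moment in (1) is the price of a likelihood that tolerates nearly singular correlation matrices. Clean observations cannot remove it under the CSM, but they can under the thresholded model. That model is not scale invariant and loses conditional conjugacy for $\Sigma$, and we have not studied it numerically.

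Our converses concern moment conditions and do not characterize individual priors. The counterexamples are irregular, and smoothness of the prior may substitute for moments. By Theorem 1(b), the failure of the CSM under $\Pi_*$ must be intermittent in $\omega$ for almost every configuration. We do not know whether Corollary 1 extends to $a>p-2$.

---

# Supplementary Materials

## S1 Notation and lemmas

Stack the observations into $y\in\mathbb R^N$, with $N=np$ and entries indexed by $j=(i,k)$. Let $X$ be the stacked design, $e=y-X\beta$, $V=I_n\otimes\Sigma$ and $\nu=(1+\gamma)\ell$. Division of vectors is element-wise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $\theta$ or $\omega$.

With $\pi$ as in (2), put
$$
f_\lambda(y\mid\theta)=\int \mathrm N_N(e/t\mid0,\lambda V)\prod_j\frac{\pi(dt_j)}{|t_j|},\qquad Q=\|V^{-1/2}(e/t)\|^2 .
$$
Thus $f=f_1$, and $f_\lambda$ inflates the normal variance while keeping $\pi$ unchanged. The marginal $f_\lambda(y_{\mathcal K}\mid\theta)$ has the same form with $V_{\mathcal K\mathcal K}$ in place of $V$, and equals one if $\mathcal K$ is empty. Let $P_\theta$ be the law with density $f_{16}(\cdot\mid\theta)$. For every fixed $\alpha\ge0$,
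$$
|e_j/t_j|\le s\sqrt Q,\qquad (1+Q)^\alpha\exp(-Q/2)\lesssim\exp(-Q/4),\qquad f_\lambda\lesssim\tau^N. \tag{S1}
$$

We use Frostman's lemma (Mattila, 1995, Theorem 8.8). It states that a Borel set has positive $\mathcal H^u$ measure if and only if it carries a nonzero compactly supported measure that gives mass at most $\delta^u$ to every ball of radius $\delta$.

Write $\langle x\rangle=\max(1,|x|)$ and $g(x)=\langle x\rangle^{-1}(1+\log\langle x\rangle)^{-1-\gamma}$. For a scalar $u\ne0$, the substitution $x=u/t$ turns $|t|^{-1}\pi_{\rm LP}(t)\mathbf 1[|t|>T]\,dt$ into $k_u(x)\,dx$, where
$$
k_u(x)=\frac{\gamma\,\mathbf 1[|x|<|u|/T]}{2|u|(1+\log|u/x|)^{1+\gamma}} .
$$

**Lemma S1.**

*(i) For $|u|\ge1$, $k_u(x)\le(\gamma/2)\,g(u)(1+\log\langle x\rangle)^{1+\gamma}$. For fixed $T$ and $x\ne0$, $k_u(x)/\pi_{\rm LP}(u)\to1$ as $|u|\to\infty$.*

*(ii) Under $P_\theta$, the density of $e_{ik}$ at $u$ is at most a constant times*
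$$
\sigma_k^{-1}g(u/\sigma_k)=\max(\sigma_k,|u|)^{-1}\{1+\log^+(|u|/\sigma_k)\}^{-1-\gamma}.
$$

*(iii) The CSM satisfies (A1) and (A2).*

*Proof.* If $|x|<|u|$, then $1+\log|u|\le(1+\log|u/x|)(1+\log\langle x\rangle)$. This gives the bound in (i), and the limit is immediate.

The density of $e_{ik}/\sigma_k$ is bounded by an absolute constant because $|t_{ik}|\ge1$. For $|u|\ge1$ it is at most $\mathrm N(u\mid0,16)+\int k_u(x)\mathrm N(x\mid0,16)\,dx\lesssim g(u)$. This proves (ii).

Condition (A1) holds with $\varepsilon=(1-\phi)^p$. For (A2), note that $f_i$ is at least $\phi^p$ times the mean of $\prod_{l=1}^p k_{e_{il}}(\xi_l)$, where $\xi\sim\mathrm N_p(0,\Sigma)$. Since $\Sigma\le pHI$, we have $\Pr(\|\xi\|<1/H)\ge\varepsilon_0$ for some $\varepsilon_0>0$ depending only on $p$ and $H$. Also $\Pr(\min_l|\xi_l|<\eta)\le p\eta\sqrt H\le\varepsilon_0/2$ for small $\eta$. With probability at least $\varepsilon_0/2$, therefore, every factor is at least $\gamma(2H)^{-1}\{1+\log(H/\eta)\}^{-1-\gamma}$. ∎

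**Lemma S2.** *Suppose $y'-X\beta=\rho(y-X\beta)+h$, with $1\le\rho\le2$ and $\|h\|\le H/\tau$. Then*
$$
f_2(y\mid\theta)\le 8^{N/2}\exp(H^2/16)\,f_{16}(y'\mid\theta).
$$
*The same bound holds for the marginals on $\mathcal K$.*

*Proof.* Let $Q'$ be the value of $Q$ at $y'$, for the same $t$. Since $|t_j|\ge1$ and $\|V^{-1/2}\|=\tau$, we have $\sqrt{Q'}\le2\sqrt Q+H$. Hence $Q/4\ge Q'/32-H^2/16$, and we integrate over $t$. For the marginals, use $\|V_{\mathcal K\mathcal K}^{-1/2}\|\le\tau$. ∎

## S2 Theorem 1

Write $z=(c,d)$. It suffices to work on a compact box $B$ of configurations. Choose $\delta_0>0$ so that, on the closed $\delta_0$-neighborhood $B'$ of $B$, we still have $d_j\ne0$ for all $j\in\mathcal L$. Let $U$ be the projection of $B'$ onto the coordinates $c_{\mathcal K}$. Constants below are uniform on $B'$.

There are $A>1$ and $\omega_0\ge3$ such that
$$
2\le\omega/A\le|y_j|\le A\omega\qquad(j\in\mathcal L,\ z\in B',\ \omega\ge\omega_0).
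$$
Put $G(y)=\prod_{j\in\mathcal L}\phi\,\pi_{\rm LP}(y_j)$, so that $G(y)\asymp\omega^{-\ell}(\log\omega)^{-\nu}$.

Step 1 bounds $f/G$ pointwise. Step 2 bounds its supremum over $\omega$ on average over $z$. Step 3 integrates over the prior.

### Step 1: Splitting the likelihood

Choose $A_1$ so that $\omega\ge A_1b$ implies $|(X\beta)_j|\le|y_j|/2$ for $j\in\mathcal L$. If $\omega\ge A_1b$, let $f^+$ be the part of the integral defining $f$ on which $|t_j|>1$ for all $j\in\mathcal L$. Otherwise let $f^+=0$. Put $f^-=f-f^+$.

When $\omega\ge A_1b$, the substitution $x_j=e_j/t_j$ for $j\in\mathcal L$ gives
$$
\frac{f^+}{G}=\iint \mathrm N_N\big((x_{\mathcal L},e_{\mathcal K}/t_{\mathcal K})\mid0,V\big)\prod_{j\in\mathcal L}\frac{k_{e_j}(x_j)}{\pi_{\rm LP}(y_j)}\,dx_{\mathcal L}\prod_{j\in\mathcal K}\frac{\pi(dt_j)}{|t_j|}.
$$
Here $|e_j|\ge|y_j|/2\ge1$ for $j\in\mathcal L$. By Lemma S1(i) and $|x_j|\le s\sqrt Q$, the product over $\mathcal L$ is $\lesssim(\log r)^\nu(1+Q)^\nu$. For fixed $\theta$, it tends to one almost everywhere. By (S1) and dominated convergence,
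$$
f^+/G\lesssim(\log r)^\nu f_2(c_{\mathcal K}\mid\theta),\qquad f^+/G\to f(c_{\mathcal K}\mid\theta). \tag{S2}
$$

On the range of integration of $f^-$, either $\omega<A_1b$, or $\omega\ge A_1b$ and $t_j=1$ for some $j\in\mathcal L$. In the second case $\omega/(2A)\le|e_j|\le s\sqrt Q$. In both cases $\omega\lesssim r(1+Q)$, and hence $\log\omega\lesssim(1+Q)\log r$. By (S1), for every fixed $\alpha\ge0$,
$$
f^-/G\lesssim(\log r)^\nu\min(1,r/\omega)^\alpha\,\omega^\ell f_2(c+\omega d\mid\theta). \tag{S3}
$$
Taking $\alpha>\ell$ shows that $f^-/G\to0$. Consequently,
$$
f(y\mid\theta)/G(y)\to f(c_{\mathcal K}\mid\theta)\qquad\text{for every }z\text{ and every }\theta. \tag{S4}
$$

### Step 2: A maximal inequality

Define $M(z,\theta)=\sup_{\omega\ge\omega_0}f(y\mid\theta)/G(y)$. It is Borel, because by continuity the supremum can be taken over rational $\omega$. Let $\mu$ be a measure on $B$ giving mass at most $\delta^{D-a}$ to every ball of radius $\delta$. We claim that
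$$
\int M(z,\theta)\,\mu(dz)\lesssim W_a(\theta)\,P_\theta(y_{\mathcal K}\in U). \tag{S5}
$$

Set
$$
\eta=\frac1{1+b\tau},\qquad \delta(\omega)=\frac{\delta_0}{1+\omega\tau},\qquad \psi(\omega)=\min(1,r/\omega)^a .
$$
Let $\omega'=\rho\omega$ with $1\le\rho\le1+\eta$, and let $\|z'-z\|\le\delta(\omega')$. Then
$$
c'+\omega'd'-X\beta=\rho(c+\omega d-X\beta)+h,\qquad h=(1-\rho)(c-X\beta)+(c'-c)+\omega'(d'-d).
$$
Since $\|h\|\lesssim\eta b+\omega'\delta(\omega')\lesssim1/\tau$, Lemma S2 gives
$$
\psi(\omega)\,\omega^\ell f_2(c+\omega d\mid\theta)\lesssim\psi(\omega')\,(\omega')^\ell f_{16}(c'+\omega'd'\mid\theta).
$$
Average over $z'$ uniformly in its ball. Then average over $\omega'$ against $d\omega'/\omega'$, whose total mass is $\log(1+\eta)\ge\eta/2$. Enlarging the range of $\omega'$ yields
$$
\sup_{\omega\ge\omega_0}\psi(\omega)\omega^\ell f_2(c+\omega d\mid\theta)
\lesssim\frac1\eta\int_{\omega_0}^\infty\frac{\psi(\omega)}{\delta(\omega)^D}\int_{B'}\mathbf 1[\|z'-z\|\le\delta(\omega)]\,\omega^\ell f_{16}(c'+\omega d'\mid\theta)\,dz'\,\frac{d\omega}{\omega}.
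$$
Integration against $\mu(dz)$ replaces the indicator by at most $\delta(\omega)^{D-a}$, and $\psi(\omega)\delta(\omega)^{-a}\lesssim(1+r\tau)^a$.

Fix $j_0\in\mathcal L$. For each $c'_{\mathcal L}$, change variables from $d'_{\mathcal L}$ to $y_{\mathcal L}=c'_{\mathcal L}+\omega d'_{\mathcal L}$. This gives
$$
\int_{B'}\omega^\ell f_{16}(c'+\omega d'\mid\theta)\,dz'\lesssim P_\theta\big(y_{\mathcal K}\in U,\ \omega/A\le|y_{j_0}|\le A\omega\big). \tag{S6}
$$
The integral of the right side against $d\omega/\omega$ is at most $2\log A\cdot P_\theta(y_{\mathcal K}\in U)$. Together with (S3) for $\alpha=a$, this bounds the contribution of $f^-$ as required in (S5).

For $f^+$, Lemma S2 gives $f_2(c_{\mathcal K}\mid\theta)\lesssim f_{16}(c'_{\mathcal K}\mid\theta)$ whenever $\|z'-z\|\le\delta(1)$. Averaging over $z'$ and integrating against $\mu$ gives
$$
\int f_2(c_{\mathcal K}\mid\theta)\,\mu(dz)\lesssim(1+\tau)^aP_\theta(y_{\mathcal K}\in U).
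$$
With (S2), this proves (S5).

### Step 3: Integrating over the prior

Suppose that
$$
\mathbb E\big[W_a(\theta)\,P_\theta(y_{\mathcal K}\in U)\big]<\infty, \tag{S7}
$$
which holds in particular if $\mathbb E[W_a]<\infty$. By (S5), the Borel set $\{z\in B:\mathbb E[M(z,\theta)]=\infty\}$ is null for every $\mu$ as above. By Frostman's lemma, it has $\mathcal H^{D-a}$ measure zero. Outside this set, (S4) and dominated convergence give $p(y)/G(y)\to p(y_{\mathcal K})\in(0,\infty)$. Dividing (S4) by this limit proves (a).

For (b), the assumption implies that $\mathbb E[(\log r)^\nu f_2(c_{\mathcal K}\mid\theta)]$ is integrable over $B$, and hence finite for almost every $z$. For such $z$, (S2) gives $\mathbb E|f^+/G-f(c_{\mathcal K}\mid\theta)|\to0$. By (S3) with $\alpha=0$ and the change of variables used in (S6),
$$
\int_B\mathbb E[f^-/G]\,dz\lesssim\mathbb E\Big[(\log r)^\nu\int_{|y_{j_0}|\ge\omega/A}f_2(y\mid\theta)\,dy\Big]\to0 .
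$$
Thus $\mathbb E|f/G-f(c_{\mathcal K}\mid\theta)|\to0$ in Lebesgue measure on $B$. Normalizing proves (b). ∎

## S3 Theorem 2 and Corollary 1

### Step 1: The set of configurations

Put $a'=p-2-a$, and choose $F\subset\mathbb R^{p-2}$ as follows.

- If $a=0$, let $F=\mathbb R^{p-2}$, which is a point when $p=2$.
- If $a=p-2>0$, let $F=\{(1,\dots,1)\}$.
- Otherwise, let $F$ be the self-similar Cantor set in $[1,2]^{p-2}$ formed from $2^{p-2}$ corner cubes with ratio $2^{-(p-2)/a'}$.

Every bounded subset of $F$ has a $\delta$-net of $O(\delta^{-a'})$ points. Moreover, $F\cap[1,2]^{p-2}$ carries a probability measure giving mass $O(\delta^{a'})$ to balls of radius $\delta$.

Let $\mathcal E_*$ consist of the $(c,d)$ such that $c$ has no zero entry and
$$
w(c)=(c_{13},\dots,c_{1p})/c_{12}\in F .
$$
Take the product of the above measure with Lebesgue measure on $[1,2]^{D-p+2}$ in the other coordinates. Transport it by $(c_{12},w)\mapsto(c_{12},c_{12}w)$, which is bi-Lipschitz there. The result is carried by $\mathcal E_*$ and gives mass $O(\delta^{D-a})$ to balls of radius $\delta$. Frostman's lemma gives (ii).

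### Step 2: One stage of the prior

Fix an integer $m\ge2$. In this step, constants may depend on $m$ but not on $\delta\in(0,1/2]$.

Take a $\delta$-net, of size $O(\delta^{-a'})$, inside the set of $w\in F$ whose coordinates have absolute values in $[m^{-2},m^2]$. For each net point $w$ and each sign $\varsigma=\pm1$, let $u\in\mathbb R^p$ be the vector of length $1/2$ in the direction $(\varsigma m,1,w)$. Put $S=uu^\top+\delta^2I$. Let $\Pi_m$ be the equally weighted mixture, over $(w,\varsigma)$, of the uniform distributions on
$$
\{\theta:\ \|\beta\|\le\delta,\ S\le\Sigma\le2S\}.
$$
On these sets, $\Sigma\le I$, $\tau\le1/\delta$, $\Sigma_{kk}\gtrsim1$ and $\det\Sigma\lesssim\delta^{2(p-1)}$.

Let $(c,d)\in\mathcal E_*$ have all $|c_{ik}|$ in $[1/m,m]$. Choose $\varsigma$ so that $\varsigma c_{12}$ has the sign of $d_{11}$, and choose a net point $w$ within $\delta$ of $w(c)$. Let $\omega$ satisfy
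$$
|c_{11}+\omega d_{11}-\varsigma mc_{12}|\le\delta. \tag{S8}
$$
On the component indexed by $(w,\varsigma)$, we then have $y_1-X_1\beta=\zeta u+h$ with $|\zeta|\lesssim1$ and $\|h\|\lesssim\delta$. Since $\Sigma^{-1}\le S^{-1}\le\delta^{-2}I$ and $u^\top S^{-1}u\le1$, the Mahalanobis norm of this residual is bounded. By (A1), $f_1(y_1\mid\theta)\gtrsim\delta^{-(p-1)}$.

For small $\delta$, all residuals of the other observations have absolute values in $[1/(2m),2m]$. By (A2), their likelihoods are $\gtrsim1$. This is the only use of (A2). The component has weight $\gtrsim\delta^{a'}$, so
$$
\int f(y\mid\theta)\,\Pi_m(d\theta)\ge\varepsilon_m\,\delta^{a'-(p-1)}=\varepsilon_m\,\delta^{-1-a},
$$
with $\varepsilon_m>0$ independent of $\delta$ and of the configuration.

### Step 3: Summing the stages

By the assumption on $\Phi$, we can choose $\delta=\delta_m$ as small as required, with $\varepsilon_m\delta_m^{-1-a}\ge4^m\Phi(1/\delta_m)$. Define
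$$
\Pi_*\propto\sum_{m\ge2}\frac{2^{-m}}{\Phi(1/\delta_m)}\,\Pi_m .
$$
Since $\Phi(\tau)\le\Phi(1/\delta_m)$ under $\Pi_m$, property (i) holds.

Every $(c,d)\in\mathcal E_*$ meets the requirement of Step 2 for all large $m$, and any solutions $\omega_m$ of (S8) tend to infinity. If $\Pi\ge\varepsilon'\Pi_*$ with $\varepsilon'>0$, then $p(c+\omega_md)\ge\varepsilon'2^m$. Since $f(\cdot\mid\theta)$ is bounded for each $\theta$, (iii) follows. ∎

We next verify the two remarks after the theorem. By Fubini's theorem, for almost every $(c,d)$, the value $p(y_{\mathcal K})$ is finite and $p(c+\omega d)$ is finite for almost every $\omega$. Condition (S8) defines an interval, so $\omega_m$ can be chosen with a proper posterior. Under the CSM, (S1) bounds the posterior probability of $\{\tau\le H\}$ by a constant times $H^N/p(y)$, which tends to zero.

*Proof of Corollary 1.* When $r$ is bounded, $W_a\lesssim(1+\tau)^{1+a}$. The equivalence therefore follows from Theorems 1(a) and 2. For the last claim, apply Theorem 2 with $\Phi(x)=1+x$ and $a=1,1/2,1/3,\dots$. Mix the resulting priors with positive weights decreasing fast enough that $\mathbb E[\tau]<\infty$. The mixture satisfies (1), and by (iii) its exceptional set has dimension at least $D-a$ for each of these $a$. ∎

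## S4 Theorem 3

Sufficiency follows from Theorem 1, since $\ell\le np$ and $r\ge2$. For necessity, let $W^*$ denote the denominator of (4), with $1+b\tau$ deleted in part (b). Suppose that $W/W^*\to0$ along triples $(b_m,s_m,\tau_m)$.

Suppose first that $b_m+s_m$ is bounded along a subsequence. Since $W\ge1$, this can happen only in part (a), and then $\tau_m\to\infty$ along it. By monotonicity, $\Phi(x)=W(1,1,x)$ satisfies $\liminf\Phi(x)/x=0$. Theorem 2 with $a=0$ supplies a counterexample.

We may thus assume $b_m+s_m\to\infty$. By continuity of $W$, we may also assume $\tau_m>1/s_m$. Take $q=N$ and $X=I_N$, let all entries be outlying, and let
$$
(c,d)\in B=[-0.1,0.1]^N\times[1,2]^N .
$$

### Step 1: Three constructions

In this step, $(b,s,\tau)$ denotes one triple of the sequence, with $r=b+s$ large. Constants do not depend on the triple or on $(c,d)\in B$. The set
$$
\Theta=\{\theta:\ \|\beta\|\le b,\ \tau^{-2}I\le\Sigma\le s^2I\}
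$$
is compact and convex with nonempty interior, and $W\le W(b,s,\tau)$ on it. We construct probability measures on $\Theta$ and write $\bar f(y)$ for their marginal likelihoods. Put $b_0=b/(4\sqrt N)$. Unless stated otherwise, we keep only the term of the likelihood with all $t_j=1$.

*Construction I.* Let $\Sigma=s^2I$. If $b<s$, take $\beta=0$ and $\omega=s$. Then $\bar f(y)\gtrsim s^{-N}$.

If $b\ge s$, take $\beta$ uniform on $[-4b_0,4b_0]^N$ and $\omega=b_0$. Then $|y_j|\le3b_0$, and each coordinate contributes at least $\Pr(s|\xi|\le b_0)/(8b_0)\gtrsim1/b$, where $\xi$ is standard normal.

In both cases $\bar f(y)\gtrsim r^{-N}$, at a value $\omega\asymp r$ that does not depend on $(c,d)$.

*Construction II, for $b\ge s$.* Let $\Sigma=\tau^{-2}I$. Fix the $(1,1)$ coordinate of $\beta$ at $b_0$, and let the others be independent and uniform on $[-4b_0,4b_0]$. Choose $\omega$ so that $y_{11}=b_0$. Then $\omega\asymp r$ and all $|y_j|\le3b_0$.

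The first coordinate contributes $\tau/\sqrt{2\pi}$. Each other coordinate contributes $\gtrsim1/b$, because $1/\tau\le s\le b$. Hence $\bar f(y)\gtrsim b\tau\,r^{-N}$.

*Construction III, for $b<s$.* Let the $(1,2)$ coordinate of $\beta$ be $-b$, and let the others be zero. Put
$$
v_\alpha=\frac{(\alpha,-1,0,\dots,0)^\top}{\sqrt{1+\alpha^2}},\qquad \Sigma_\alpha=s^2(I-v_\alpha v_\alpha^\top)+\tau^{-2}v_\alpha v_\alpha^\top .
$$
Let $\Sigma=\Sigma_\alpha$, with $\alpha$ uniform on the multiples of $b/(4s)$ in $[1/2,4]$. There are at most $15s/b$ of them.

Along the ray,
$$
\frac{e_{12}}{e_{11}}=\frac{d_{12}}{d_{11}}+\frac{b+c_{12}-c_{11}d_{12}/d_{11}}{y_{11}},
$$
and the last numerator lies in $[0.7b,1.3b]$. As $y_{11}$ runs over $[s,2s]$, this ratio sweeps a subinterval of $[1/2,4]$ of length at least $0.35\,b/s$. It therefore equals a grid point $\alpha$ at some $\omega\asymp r$.

At that point, the residual of the first observation is orthogonal to $v_\alpha$ and has norm $\lesssim s$. Its likelihood under $\Sigma_\alpha$ is thus $\gtrsim\tau s^{1-p}$.

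For the other observations we use the full likelihood. Their residual entries lie in $[s/3,5s]$, and the diagonal of $\Sigma_\alpha/s^2$ lies in $[1/17,1]$. After rescaling by $s$, Lemma S1(iii) shows that each has likelihood $\gtrsim s^{-p}$. Altogether,
$$
\bar f(y)\gtrsim(b/s)\,\tau s^{1-p}\,s^{-(N-p)}\gtrsim b\tau\,r^{-N}.
$$

### Step 2: The counterexample

For part (a), use Construction I if $b\tau\le1$, and II or III otherwise. For part (b), always use I. In each case $G(y)\asymp r^{-N}(\log r)^{-(1+\gamma)N}$. We obtain measures $\Pi_m$ such that every $(c,d)\in B$ has an $\omega_m\asymp b_m+s_m$ with
$$
\frac{\int f(c+\omega_md\mid\theta)\,\Pi_m(d\theta)}{G(c+\omega_md)}\gtrsim W^*(b_m,s_m,\tau_m). \tag{S9}
$$

To give $\Pi_m$ a Lebesgue density, replace $\theta$ by $(1-\epsilon)\theta+\epsilon\theta'$, where $\theta'$ is independent and uniform on $\Theta$. The CSM likelihood is jointly continuous in $(y,\theta)$, and hence uniformly continuous on the compact set involved. So (S9) persists if $\epsilon$ is small enough, depending on $m$.

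Pass to a subsequence along which $W^*/W\ge4^m$, and put
$$
\Pi\propto\sum_m\frac{2^{-m}}{W(b_m,s_m,\tau_m)}\,\Pi_m .
$$
Then $\mathbb E[W]<\infty$, while $p(y)/G(y)\gtrsim2^m$ at $\omega=\omega_m$. By (S4), $f(y\mid\theta)/G(y)\to1$. Hence $p(\theta\mid y)\to0$ along $\omega_m$, at every $\theta$ and for every $(c,d)\in B$. This proves (a).

In part (b), the sequence $\omega_m$ is common to all of $B$. For almost every $(c,d)\in B$, the posteriors along it are proper and their densities tend to zero. Their total variation distance from the posterior given $y_{\mathcal K}$, which here is the prior, therefore tends to one. This proves (b). ∎

## S5 Theorem 4

We verify (S7) with $a=0$ on boxes that cover almost all configurations.

### Step 1: Removing exact fits

Let $J$ be the third group. Let $\mathcal Z$ be the set of $(y_i)_{i\in J}$ such that, for some unit vector $v$ and some $\beta$,
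$$
v^\top(y_i-X_i\beta)=0\qquad\text{for all }i\in J .
$$
It is the projection of a semialgebraic manifold of dimension
$$
(p-1)+q+(p+q)(p-1)=(p+q)p-1 .
$$
Neither projection nor closure increases the dimension of a semialgebraic set (Bochnak et al., 1998, Section 2.8). The closure of $\mathcal Z$ is therefore Lebesgue null.

It thus suffices to treat boxes for which the $J$-coordinates of $U$ stay at distance at least $\eta>0$ from $\mathcal Z$. Subtracting $vv^\top(y_i-X_i\beta)$ from each $y_i$ produces a point of $\mathcal Z$. Hence, on $U$,
$$
\sum_{i\in J}\{v^\top(y_i-X_i\beta)\}^2\ge\eta^2\qquad\text{for all unit }v\text{ and all }\beta. \tag{S10}
$$

### Step 2: The first two groups

By independence, $P_\theta(y_{\mathcal K}\in U)\le P_1P_2P_3$, where $P_l$ is the probability that group $l$ falls in the corresponding projection of $U$.

Some $\sigma_k$ is at least $\{\lambda_{\max}(\Sigma)/p\}^{1/2}$. Applying Lemma S1(ii) to an entry of that variable gives $P_1\lesssim1/s$. By the rank condition, some entry of the first group has $|(X\beta)_j|\gtrsim\|\beta\|$. For large $\|\beta\|$, its residual has absolute value $\gtrsim\|\beta\|$ throughout $U$, so the same lemma gives $P_1\lesssim1/b$.

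Thus $P_1\lesssim1/r$, and likewise $P_2\lesssim1/r$. It follows that
$$
W_0(\theta)\,P_\theta(y_{\mathcal K}\in U)\lesssim(1+\tau)P_3. \tag{S11}
$$

### Step 3: The third group

For (a), take $v$ in (S10) to be the coordinate vector of a variable with $\sigma_k=\sigma_{\min}$. On $U$, one of the $p+q$ entries of that variable has absolute residual at least $\eta/\sqrt{p+q}$ and lies in a fixed bounded interval. Lemma S1(ii) and a union bound give
$$
P_3\lesssim\{1+\log^+(1/\sigma_{\min})\}^{-1-\gamma}.
$$
Together with (S11), condition (5) implies (S7).

For (b), take $v$ to be a unit eigenvector for $\lambda_{\min}(\Sigma)$. If all latent scales in the group equal one, the variables $v^\top(y_i-X_i\beta)$ are $\mathrm N(0,16\tau^{-2})$ under $P_\theta$. By Markov's inequality, the inequality in (S10) then has probability $\lesssim\tau^{-2}$.

Otherwise, some $|t_{ik}|$ in the group exceeds $T=1+\tau^2$. Given the scales, $y_{ik}$ is normal with standard deviation at least $4T\sigma_k\ge4T/\tau\ge4\tau$. It falls in a fixed bounded interval with probability $\lesssim1/\tau$.

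Since also $P_3\le1$, we obtain $P_3\lesssim1/(1+\tau)$. The right side of (S11) is therefore bounded, and (S7) holds for every proper prior. ∎
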